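# Functional kernel estimators of extreme quantiles with a Gaussian covariate: Brownian motion is the critical case

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional kernel estimators of a conditional quantile of order $\alpha_n\to0$ have been studied under conditions forcing $h\log\alpha_n\to0$, where $h$ is the window-width. For a Brownian covariate, this excludes every order $\alpha_n=n^{-b}$. We describe the estimators beyond this range when the covariate is Gaussian, with eigenvalues of order $i^{-p}$, and the conditional tail-index is twice continuously differentiable. At almost every point, the sharp condition for consistency is $h^{\min(2,\,p/(p-1))}\log\alpha_n\to0$. The bias is expressed through the gradient and the Lévy Laplacian of the tail-index. Polynomial orders are reached when $p>2$. For Brownian motion, the ratio of the estimator to the quantile converges to an explicit constant, which can be removed by combining three windows.

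## 1. Introduction

Consider a sample $(X_i,Y_i)$, $i=1,\dots,n$, from a pair $(X,Y)$, where $X$ belongs to a separable Hilbert space $E$ and $Y$ is heavy-tailed given $X$. The quantity of interest is the value $q(\alpha_n|x)$ exceeded by $Y$ with probability $\alpha_n\to0$ when $X=x$. A kernel estimator $\hat q_n(\alpha_n|x)$ is studied in (Gardes and Girard, 2011, 2012), together with estimators of the conditional tail-index $\gamma(x)$ and an extrapolated estimator. Writing $\varphi_x(h)=\mathbb P(\|X-x\|\le h)$, their conditions imply

$$n\varphi_x(h)\alpha_n\to\infty\qquad\text{and}\qquad h\log\alpha_n\to0. \tag{1}$$

The second requirement ensures that tail probabilities are nearly constant over the window. We refer to (Gardes *et al.*, 2010) for fixed designs and to (Daouia *et al.*, 2013) for finite-dimensional covariates.

In finite dimension $h$ is a power of $n$, and the second requirement is harmless. In infinite dimension it conflicts with the first one. If $X$ is a Brownian motion, the window is empty unless $h$ is at least of order $(\log n)^{-1/2}$, so that (1) imposes $\log(1/\alpha_n)=o(\sqrt{\log n})$. Even the order $\alpha_n=n^{-1/100}$ is ruled out. *What does $\hat q_n(\alpha_n|x)$ estimate when $h\log\alpha_n$ does not tend to zero?*

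We answer this question for Gaussian covariates and a smooth tail-index. The estimator remains consistent far beyond (1), because a smooth functional is nearly constant on most of a small Gaussian ball, even after the exponential reweighting produced by a high threshold. For Brownian motion, consistency extends to $\log(1/\alpha_n)=o(\log n)$. If $\varphi_x(h)=n^{-b_0+o(1)}$ and $\alpha_n=n^{-b_1}$ with $b_0+b_1<1$, then for almost every path $x$,

$$\frac{\hat q_n(\alpha_n|x)}{q(\alpha_n|x)}\ \xrightarrow{P}\ \exp\left\{\frac{9b_1^2}{128\,b_0^2}\,\frac{\|\nabla\gamma(x)\|^2}{\gamma(x)}-\frac{3b_1}{64\,b_0}\,\Delta\gamma(x)\right\},$$

provided the Lévy Laplacian $\Delta\gamma(x)$ exists. For smoother covariates the limit is $1$. For rougher ones it is in general $0$ or $\infty$.

The closest bias calculations concern ordinary functional regression. In (Ferraty *et al.*, 2007), the bias is $h$ times a derivative of the conditional mean over spheres. Further derivatives of this kind are used for bias reduction in (Birke and Greger, 2025). Local linear estimators are studied in (Berlinet *et al.*, 2011) and (Ferraty and Nagy, 2022), and rates of convergence in (Mas, 2012) and (Chowdhury and Chaudhuri, 2020). To our knowledge, neither the second-order coefficient at a typical Gaussian point nor the behavior of the quantile estimator outside (1) has been identified.

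Our proofs use the classical change of measure and local limit argument for small balls, see (Rozovskii, 2009). Conditional exponential moments on small ellipsoids are bounded in (Mayer-Wolf and Zeitouni, 1993). Randomly centered balls are studied in (Dereich, 2003) and (Dereich and Lifshits, 2005). Here, the exponent must diverge as the ball shrinks, and the gradient in the exponent depends on the random center.

## 2. Notations and assumptions

Set $\bar F(y|z)=\mathbb P(Y>y|X=z)$ and $K_h(z)=K(\|z-x\|/h)$. The estimators under study are

$$\hat{\bar F}_n(y|x)=\frac{\sum_{i=1}^nK_h(X_i)\,Q((Y_i-y)/\lambda)}{\sum_{i=1}^nK_h(X_i)},\qquad \hat q_n(\alpha|x)=\inf\{y:\hat{\bar F}_n(y|x)\le\alpha\},$$

where $h=h_n$ and $\lambda=\lambda_n$ are nonrandom and positive. They are defined arbitrarily if the window is empty. The first three assumptions are close to those of (Gardes and Girard, 2011).

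**(A1)** For $y\ge1$,
$$\bar F(y|z)=c(z)\exp\left\{-\int_1^y\left(\frac1{\gamma(z)}-\varepsilon(u|z)\right)\frac{du}u\right\},$$
where $c$ and $\gamma$ are positive and $\varepsilon(.|z)$ is continuous.

**(A2)** Every point of $E$ has a neighborhood on which, for some $\kappa,\eta>0$ and all $u\ge1$,
$$|\log c(z)-\log c(z')|+|\varepsilon(u|z)-\varepsilon(u|z')|\le\kappa\|z-z'\|,\qquad|\varepsilon(u|z)|\le\kappa u^{-\eta}.$$

**(A3)** $K$ vanishes outside $[0,1]$, lies between two positive constants on $[0,1]$, and is left-continuous at $1$. $Q$ is the distribution function of a density on $[-1,1]$, and $\lambda$ is bounded.

Pareto and Burr distributions with locally Lipschitz parameters satisfy (A1) and (A2). The next two assumptions are specific to this work.

**(A4)** $X$ is centered Gaussian. Its covariance operator $\Gamma$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\nu_1\ge\nu_2\ge\dots>0$, and $\nu_i\sim Li^{-p}$ for some $L>0$, $p>1$.

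**(A5)** $\gamma$ is twice continuously Fréchet differentiable ($C^2$) on $E$.

In $L^2[0,1]$, Brownian motion has $p=2$ and $L=\pi^{-2}$. Fractional Brownian motion has $p$ equal to one plus twice its Hurst index, and integrated Brownian motion has $p=4$, see (Nazarov and Petrova, 2023). "Almost every $x$" always refers to the law of $X$. The exceptional sets below do not depend on the tuning sequences.

Let us introduce
$$r=\min\left(2,\frac p{p-1}\right),\qquad d_p=\frac{p-1}{2(p+1)},\qquad a=\frac{\pi L^{1/p}}{p\sin(\pi/p)},$$
and define $\theta=\theta_h$ by
$$h^2=(1+1/p)\,a\,\theta^{1/p-1}.$$
For almost every $x$, as $h\to0$,
$$-\log\varphi_x(h)\sim(p-1)\,\theta h^2/2. \tag{2}$$
This equivalent is known (Dereich, 2003) and is recovered in Lemma 3. For Brownian motion it equals $9/(32h^2)$.

Finally, for a $C^2$ function $f$, put
$$\Delta_hf(x)=\sum_{i\ge1}\pi_i\langle\nabla^2f(x)e_i,e_i\rangle,\qquad \pi_i\propto\left(\frac{\nu_i}{1+\theta\nu_i}\right)^2,\quad\sum_i\pi_i=1 .$$
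This quantity is bounded by $\|\nabla^2f(x)\|$. By Lemma 1, it converges as $h\to0$ to the Lévy Laplacian (Lévy, 1951)
$$\Delta f(x)=\lim_{N\to\infty}\frac1N\sum_{i\le N}\langle\nabla^2f(x)e_i,e_i\rangle$$
whenever this limit exists. For instance, if $f(z)=\Psi(\langle w,z\rangle,\|z\|^2)$, then $\Delta f=2\partial_2\Psi$.

## 3. Main results

Since $\bar F(y|z)$ behaves like $y^{-1/\gamma(z)}$, the smoothing bias is governed by a Laplace transform. We thus begin with
$$\Lambda_h(t)=\log\frac{\mathbb E\{K_h(X)\,e^{t(f(X)-f(x))}\}}{\mathbb E\{K_h(X)\}}.$$

**Theorem 1.** *Suppose (A3) and (A4) hold and let $f$ be $C^2$ on $E$. For almost every $x$, if $h\to0$ and $t=o(\theta h)$, then*
$$\Lambda_h'(t)=-d_ph^2\Delta_hf(x)+\frac t\theta\|\nabla f(x)\|^2+o\left(h^r+\frac{|t|}\theta\right), \tag{3}$$
$$\Lambda_h(t)=-d_p\,th^2\Delta_hf(x)+\frac{t^2}{2\theta}\|\nabla f(x)\|^2+o\left(|t|h^r+\frac{t^2}\theta\right). \tag{4}$$

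At $t=0$, (3) is the smoothing bias of the functional Nadaraya–Watson estimator of a regression function $f$. It is $o(h)$, so the first-order term of (Ferraty *et al.*, 2007) vanishes. For Brownian motion, it equals $-h^2\Delta_hf(x)/6+o(h^2)$.

The negative sign is opposite to that of a spherical mean: a function such as $\|z\|^2$ is underestimated. Indeed, the Hessian contributes $h^2\Delta_hf/2$. However, the mass of the ball is displaced towards the origin, in a direction correlated with $\nabla f(x)$, and this contributes $-ph^2\Delta_hf/(p+1)$.

Turning to quantiles, let $\ell_n=\log(1/\alpha_n)$ and $\sigma_n=(n\varphi_x(h)\alpha_n)^{-1/2}$. We consider the regime
$$h\to0,\qquad\sigma_n\to0,\qquad\log(1/h)=o(\ell_n),\qquad\ell_n=o(\theta h). \tag{R}$$
The third condition only sets aside orders for which (1) already holds. By (2), the fourth one is automatic when $\varphi_x(h)\le n^{-b}$ for some $b>0$. Define
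$$U_h=d_ph^2\Delta_h\gamma(x),\qquad V_h=\frac{\|\nabla\gamma(x)\|^2}{\theta\,\gamma(x)},\qquad\rho_n=h^r+\frac{\ell_n}\theta .$$
Fix $\tau_1>\dots>\tau_J>0$ and let $\Sigma_{j,j'}=1/\max(\tau_j,\tau_{j'})$.

**Theorem 2.** *Suppose (A1)–(A5) hold. For almost every $x$, under (R),*
$$\log\frac{\hat q_n(\tau_j\alpha_n|x)}{q(\tau_j\alpha_n|x)}=-\ell_nU_h+\frac{\ell_n^2}2V_h+\gamma(x)\sigma_nW_{n,j}+o_P(\ell_n\rho_n)+O(h\log(1/h))$$
*for $j=1,\dots,J$, where $W_n\xrightarrow{d}\mathcal N(0,\Sigma)$.*

The term $\ell_n^2V_h/2$ is specific to extremes. It reflects the drift of the exceedances towards the part of the window where the tail is heavier. The replacement for (1) follows.

**Corollary 1.** *Suppose (A1)–(A5) hold. For almost every $x$:*

*(i) Under (R), if $\sigma_n^{-1}(h^r\ell_n+h\log(1/h))\to0$, then*
$$\left\{\sigma_n^{-1}\left(\frac{\hat q_n(\tau_j\alpha_n|x)}{q(\tau_j\alpha_n|x)}-1\right)\right\}_{j=1,\dots,J}\xrightarrow{d}\mathcal N(0,\gamma^2(x)\Sigma).$$

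*(ii) Let $h\to0$, $\alpha_n\to0$ and $\sigma_n\to0$. If $h^r\ell_n\to0$, then $\hat q_n(\alpha_n|x)/q(\alpha_n|x)\xrightarrow{P}1$. The converse holds provided $\nabla\gamma(x)\ne0$ and, when $p\le2$, $\Delta\gamma(x)$ exists and is negative.*

Since $r>1$, part (i) weakens the condition $\sigma_n^{-1}h\ell_n\to0$ of (Gardes and Girard, 2011, Theorem 2) for every $p$. The converse in (ii) applies to $\gamma(z)=1+e^{-\|z\|^2}$ at almost every point, so the exponent $r$ is sharp.

Some smoothness beyond the Lipschitz property is needed. In the Pareto model with $\gamma(z)=1+\|z-x\|$ and $f=-1/\gamma$, most of the window lies outside the ball of radius $h/2$. Jensen's inequality then gives $\Lambda_h(t)\ge th/4$ for $t\ge0$ and small $h$.

Let us now consider the tail-index estimators of (Gardes and Girard, 2011). With $v=(\log(1/\tau_j))_{j\le J}$ and $\mathbf 1=(1,\dots,1)$, they are given by
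$$\hat\gamma_n(x)=\phi\big(\log\hat q_n(\tau_1\alpha_n|x),\dots,\log\hat q_n(\tau_J\alpha_n|x)\big)\big/\phi(v).$$
Here $\phi$ is continuously differentiable near $\gamma(x)v$, with $\phi(v)\neq0$, $\phi(sv)=s\phi(v)$ for $s>0$, and $\phi(.+s\mathbf 1)=\phi$ for $s\in\mathbb R$. The choice $\phi(z)=\sum_j(z_j-z_1)$ gives a kernel analogue of the estimator of (Hill, 1975). All members of the family share the same smoothing bias.

**Theorem 3.** *Suppose (A1)–(A5) hold. For almost every $x$, under (R),*
$$\hat\gamma_n(x)=\gamma(x)-U_h+\ell_nV_h+\sigma_n\frac{\gamma(x)}{\phi(v)}\langle\nabla\phi(\gamma(x)v),W_n\rangle+o_P(\rho_n+\sigma_n).$$

Quantiles beyond the sample are estimated by extrapolation (Weissman, 1978):
$$\hat q_n^{\rm W}(\beta_n|x)=\hat q_n(\alpha_n|x)(\alpha_n/\beta_n)^{\hat\gamma_n(x)}.$$
We focus on the polynomial regime
$$\varphi_x(h)=n^{-b_0+o(1)},\qquad\alpha_n=n^{-b_1},\qquad\beta_n=n^{-b_2}, \tag{5}$$
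where $b_0,b_1>0$, $b_0+b_1<1$ and $b_2\ge b_1$. In view of (2), the first condition does not depend on $x$ and gives $h^2\asymp(\log n)^{1-p}$. The case $b_2=b_1$ is that of $\hat q_n$ itself, and $b_2>1$ is allowed.

**Theorem 4.** *Suppose (A1)–(A5) hold. For almost every $x$, under (5),*
$$\log\frac{\hat q_n^{\rm W}(\beta_n|x)}{q(\beta_n|x)}=\frac{p-1}2\,h^2\log n\left[\frac{b_1(2b_2-b_1)}{2b_0}\frac{\|\nabla\gamma(x)\|^2}{\gamma(x)}-\frac{b_2\,\Delta_h\gamma(x)}{p+1}\right]+o_P(h^r\log n).$$

If $p>2$, the right-hand side is $o_P((\log n)^{1-p/2})$, and the estimator is consistent at every polynomial order. Condition (1) can hold at such orders only if $p>3$. If $p<2$, the ratio tends to $0$ or $\infty$ as soon as the bracket has a nonzero limit.

It remains to treat $p=2$. Write $\hat q^{\rm W}_{n,k}$ for the estimator computed with window-width $\sqrt k\,h$.

**Corollary 2.** *Suppose (A1)–(A5) hold with $p=2$. For almost every $x$ at which $\Delta\gamma(x)$ exists, under (5),*
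$$\frac{\hat q_n^{\rm W}(\beta_n|x)}{q(\beta_n|x)}\xrightarrow{P}\exp\left\{\pi^2L\left[\frac{9b_1(2b_2-b_1)}{128\,b_0^2}\frac{\|\nabla\gamma(x)\|^2}{\gamma(x)}-\frac{3b_2}{64\,b_0}\Delta\gamma(x)\right]\right\}.$$
*Moreover, the estimator $\tilde q_n=(\hat q^{\rm W}_{n,1}/\hat q^{\rm W}_{n,2})^3\,\hat q^{\rm W}_{n,3}$ satisfies $\tilde q_n(\beta_n|x)/q(\beta_n|x)\xrightarrow{P}1$.*

Combining windows to cancel a bias is a classical device (Schucany and Sommers, 1977). Here it restores consistency for a Brownian covariate, at any polynomial order and without estimating a derivative of $\gamma$. We make no claim about other estimators when $p<2$.

## 4. Proofs

Throughout, $Z=X-x$, $R=\|Z\|^2$, $m=\theta h^2$ and $A=A_\vartheta=(I+\vartheta\Gamma)^{-1}$. The symbols $\mathbb P_h$ and $\mathbb E_h$ denote conditioning on $R\le h^2$. Limits are taken along arbitrary sequences, and constants may depend on $x$. Note that
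$$m\asymp\theta^{1/p}\to\infty,\qquad h^r\asymp h^2+\theta^{-1/2},\qquad h^{-r}=o(\theta h).$$
We write $\langle x,e_i\rangle=\sqrt{\nu_i}\,\xi_i$. When $x$ is drawn from the law of $X$, the $\xi_i$ are independent and standard Gaussian.

### 4.1. Preliminary results

The first lemma evaluates the spectral sums.

**Lemma 1.** *Let $a_i\ge0$ with $N^{-1}\sum_{i\le N}a_i\to\bar a<\infty$. Let $g$ be continuous on $(0,\infty)$ with $0\le g(u)\le\log(1+u)$. Then, as $\vartheta\to\infty$,*
$$\vartheta^{-1/p}\sum_ia_i\,g(\vartheta\nu_i)\to\bar a\int_0^\infty g(Ls^{-p})\,ds .$$

**Proof.** Put $N=\vartheta^{1/p}$ and fix $\delta>0$. On the range $\delta\le i/N\le1/\delta$, we have $\vartheta\nu_i\sim L(i/N)^{-p}$ uniformly, and the measure with mass $a_i/N$ at $i/N$ converges to $\bar a\,ds$.

For the other indices, $g(\vartheta\nu_i)\le\bar g(i/N)$, where $\bar g(s)=\log(1+Cs^{-p})$ is decreasing and integrable. Since $\sum_{i\le k}a_i\le Ck$, summation by parts bounds their contribution by
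$$C\int_0^\delta\bar g+C\int_0^\infty\min(\bar g,\bar g(1/\delta)),$$
which vanishes as $\delta\to0$. ∎

For $g(u)=u/(1+u)$ the integral equals $a$. Integration by parts shows that replacing $g$ by $ug'(u)$ divides the integral by $p$. Apply the lemma with $a_i=1$ and, by the strong law of large numbers, with $a_i=\xi_i^2$. For almost every $x$, we obtain
$$\begin{gathered}\operatorname{tr}\Gamma A\sim\langle x,Ax\rangle\sim a\vartheta^{1/p-1},\qquad\operatorname{tr}\Gamma A^2\sim\|Ax\|^2\sim(a/p)\vartheta^{1/p-1},\\ \sum_i\log(1+\vartheta\nu_i)\sim pa\vartheta^{1/p},\qquad2\operatorname{tr}(\Gamma A)^2+4\|(\Gamma A)^{1/2}Ax\|^2\sim a'\vartheta^{1/p-2},\end{gathered} \tag{6}$$
with $a'>0$. Taking $a_i=\langle\nabla^2f(x)e_i,e_i\rangle+\|\nabla^2f(x)\|$ and $g(u)=u^2/(1+u)^2$ shows that $\Delta_hf(x)\to\Delta f(x)$ when the latter exists.

The second lemma deals with the dependence between $x$ and the derivatives at $x$. From now on, $w=\nabla f(x)$ and $H=\nabla^2f(x)$.

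**Lemma 2.** *Let $f$ be $C^2$. For almost every $x$, as $\vartheta\to\infty$,*

*(i) $\langle w,Ax\rangle=\operatorname{tr}(H\Gamma A)+o(\vartheta^{1/p-1}+\vartheta^{-1/2})$,*

*(ii) $\langle HAx,Ax\rangle=\operatorname{tr}(H\Gamma A^2)+o(\vartheta^{1/p-1})$.*

**Proof.** In this proof, expectations are over $x$. Suppose that a random $C^1$ function $D$ satisfies
$$\int_1^\infty\mathbb E\{D^2(\vartheta)+(\vartheta D'(\vartheta))^2\}\frac{d\vartheta}\vartheta<\infty. \tag{7}$$
Then $D(\vartheta)\to0$ almost surely, since $s\mapsto D(e^s)$ and its derivative are square integrable. Also, $\vartheta\,\partial_\vartheta A=A^2-A$. Both $A$ and $A^2-A$ are diagonal operators $B$ whose entries satisfy $|B_i|\le(1+\vartheta\nu_i)^{-1}$.

(i) The space $E$ is covered by countably many balls, on each of which $f$ agrees with a $C^2$ function having bounded first and second derivatives: multiply $f$ by a smooth radial cutoff. We may thus assume that these derivatives are bounded.

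For $C^1$ functions $u_i$ of $\xi$ that are bounded together with their derivatives, Gaussian integration by parts gives (Nualart, 2006, Section 1.3)
$$\mathbb E\Big(\sum_{i\le N}(u_i\xi_i-\partial_iu_i)\Big)^2=\mathbb E\sum_{i\le N}u_i^2+\mathbb E\sum_{i,j\le N}\partial_ju_i\,\partial_iu_j .$$
Take $u_i=\sqrt{\nu_i}B_iw_i$, so that $\partial_ju_i=\sqrt{\nu_i\nu_j}B_iH_{ij}$. The last sum is
$$\sum_{i,j}\nu_iB_i\nu_jB_jH_{ij}^2\le\|H\|^2\sum_i\nu_i^2B_i^2 .$$
By Fatou's lemma and (6),
$$\mathbb E\{\langle w,Bx\rangle-\operatorname{tr}(H\Gamma B)\}^2\le\mathbb E\sum_i\frac{\nu_iw_i^2}{(1+\vartheta\nu_i)^2}+C\vartheta^{1/p-2}.$$
Let $D=\vartheta^s\{\langle w,Ax\rangle-\operatorname{tr}(H\Gamma A)\}$ with $s=\min(1/2,1-1/p)$. We have $\vartheta^{2s}\le\vartheta$ and $\vartheta^{2s+1/p-2}\le\vartheta^{-1/p}$ for $\vartheta\ge1$, while $\int_0^\infty\nu_i(1+\vartheta\nu_i)^{-2}d\vartheta=1$. Hence (7) holds.

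(ii) First replace $H$ by a fixed bounded symmetric operator $M$. The Gaussian quadratic form $\langle MBx,Ax\rangle$ has mean $\operatorname{tr}(M\Gamma AB)$ and variance at most
$$2\|M\|^2\,\|\Gamma^{1/2}A\|^2\operatorname{tr}\Gamma A^2\le C\vartheta^{1/p-2}.$$
Thus (7) holds for $D=\vartheta^{1-1/p}\{\langle MAx,Ax\rangle-\operatorname{tr}(M\Gamma A^2)\}$.

The range of the continuous map $\nabla^2f$ is separable in operator norm. Apply the above to each $M$ in a countable dense subset of this range. By (6), replacing $M$ by $H$ changes $D$ by at most $C\|H-M\|$, which proves (ii). ∎

In the next two lemmas, $x$ satisfies (6) and the conclusions of Lemma 2. Since the diagonal entries of $A_\vartheta$ are monotone in $\vartheta$, (6) also yields, for $k=1,2$ and $\vartheta\sim\theta$,
$$\operatorname{tr}(H\Gamma A_\vartheta^k)=\operatorname{tr}(H\Gamma A_\theta^k)+o(h^2). \tag{8}$$

**Lemma 3.** *Relation (2) holds. Moreover, if $h\to0$ and $t=o(\theta h)$, then*
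$$\log\mathbb E_he^{t\langle w,Z\rangle}=-t\operatorname{tr}(H\Gamma A_\theta)+\frac{t^2\|w\|^2}{2\theta}+o\left(1+|t|h^r+\frac{t^2}\theta\right).$$

**Proof.** Let
$$\Phi(\vartheta,t)=\log\mathbb E\exp\{t\langle w,Z\rangle-\vartheta(R-h^2)/2\},$$
and let $\mathbb P_{\vartheta,t}$ be the probability with density proportional to this exponential. Under $\mathbb P_{\vartheta,t}$, $Z$ is Gaussian with mean $\mu=-Ax+t\Gamma Aw$ and covariance $\Gamma A$. Direct computation gives
$$2\Phi(\vartheta,0)=\vartheta h^2-\sum_i\log(1+\vartheta\nu_i)-\vartheta\langle x,Ax\rangle,$$
$$\Xi(\vartheta):=\Phi(\vartheta,t)-\Phi(\vartheta,0)=-t\langle w,Ax\rangle+\frac{t^2}2\langle w,\Gamma Aw\rangle .$$

*Saddle point.* For $\vartheta=u\theta$ with $u>0$ fixed, $\|t\Gamma Aw\|\le|t|\|w\|/\vartheta=o(h)$. By (6), the mean of $R$ under $\mathbb P_{\vartheta,t}$ is $(u^{1/p-1}+o(1))h^2$. The convex function $\Phi(.,t)$ therefore attains its minimum at some $\vartheta_t\sim\theta$, where this mean equals $h^2$. Again by (6), the variance of $R$ under $\mathbb P_{\vartheta_t,t}$ is
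$$s^2=2\operatorname{tr}(\Gamma A)^2+4\|(\Gamma A)^{1/2}\mu\|^2\sim a'\theta^{1/p-2}.$$
This equivalent does not depend on $t$, and $\theta^2s^2\asymp m$.

*Local limit theorem.* Let $s_i\le1/\vartheta_t$ be the eigenvalues of $\Gamma A$. For $k\ge3$, the $k$th cumulant of $R$ is
$$2^{k-1}(k-1)!\sum_i(s_i^k+ks_i^{k-1}\mu_i^2)=O(s^2\theta^{2-k})=o(s^k).$$
Hence $(R-h^2)/s$ is asymptotically standard Gaussian.

At least $cm$ of the $s_i$ exceed $1/(2\vartheta_t)$. The modulus of the characteristic function of $(R-h^2)/s$ at $u$ is thus at most
$$\prod_i(1+4u^2s_i^2/s^2)^{-1/4}\le(1+u^2/(\vartheta_ts)^2)^{-cm/4}\le(1+c'u^2)^{-1}$$
for small $h$. By Fourier inversion, the density of $(R-h^2)/s$ converges uniformly to the Gaussian one. It follows that
$$\mathbb E\{e^{t\langle w,Z\rangle};R\le h^2\}=e^{\Phi(\vartheta_t,t)}\,\mathbb E_{\vartheta_t,t}\{e^{\vartheta_t(R-h^2)/2};R\le h^2\}\sim\frac{2e^{\Phi(\vartheta_t,t)}}{\theta s\sqrt{2\pi}} . \tag{9}$$

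*Conclusion.* At $t=0$, (6) gives $\Phi(\vartheta_0,0)\sim-(p-1)m/2$, whence (2). Dividing (9) by its value at $t=0$ yields
$$\log\mathbb E_he^{t\langle w,Z\rangle}=\Phi(\vartheta_t,t)-\Phi(\vartheta_0,0)+o(1).$$
The minimizing properties of $\vartheta_t$ and $\vartheta_0$ imply
$$\Xi(\vartheta_t)\le\Phi(\vartheta_t,t)-\Phi(\vartheta_0,0)\le\Xi(\vartheta_0).$$
Both bounds have the announced expansion, by Lemma 2(i), (8) and the convergence $\vartheta\Gamma Aw\to w$. ∎

**Lemma 4.** *Let $T_h=\operatorname{tr}(H\Gamma(A_\theta+A_\theta^2))$. For every $\delta\in(0,1)$, the event*
$$\mathcal G_\delta=\{\|Z\|\ge(1-\delta)h,\ |\langle HZ,Z\rangle-T_h|\le\delta h^2\}$$
*satisfies $\mathbb P_h(\mathcal G_\delta^c)\le e^{-cm}$ for some $c>0$ and all small $h$.*

**Proof.** By (9), the density of $\mathbb P_h$ with respect to $\mathbb P_{\vartheta_0,0}$ is $O(\sqrt m)$. It therefore suffices to prove the bound under the latter probability. There, $Z=-Ax+(\Gamma A)^{1/2}\zeta$, where $\zeta$ is a sequence of independent standard Gaussian variables.

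For $M=I$ or $M=H$, the centered variable $\langle MZ,Z\rangle-\mathbb E\langle MZ,Z\rangle$ is the sum of two terms. The first is centered Gaussian with variance $O(h^2/\theta)$. The second is $\langle S\zeta,\zeta\rangle-\operatorname{tr}S$, with $\|S\|=O(1/\theta)$ and $\|S\|_{HS}^2=O(h^2/\theta)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|\langle S\zeta,\zeta\rangle-\operatorname{tr}S|>u)\le2\exp\{-c\min(u^2/\|S\|_{HS}^2,\,u/\|S\|)\}.$$
Hence deviations of $\langle MZ,Z\rangle$ of order $h^2$ have probability $O(e^{-cm})$. Finally, its mean is $h^2$ for $M=I$, and $T_h+o(h^2)$ for $M=H$ by Lemma 2(ii) and (8). ∎

### 4.2. Proof of Theorem 1

We prove a slightly more general statement, needed below. Call a sequence of weights $\omega_h$ *admissible* if it lies between two positive constants on the ball $\|z-x\|\le h$ and
$$\lim_{\delta\to0}\limsup_{h\to0}\ \sup_{(1-\delta)h\le\|z-x\|\le h}|\omega_h(z)-1|=0 .$$
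By (A3), $K_h/K(1)$ is admissible. Put $G=f(X)-f(x)$ and
$$\Lambda^\omega_h(t)=\log\mathbb E_h\{\omega_h(X)e^{tG}\}-\log\mathbb E_h\{\omega_h(X)\}.$$
We show that (3) holds for $\Lambda_h^\omega$.

On the ball, $tG$ and $t\langle w,Z\rangle$ are $O(|t|h)=o(m)$. By Lemma 4, restricting to $\mathcal G_\delta$ changes each of $\mathbb E_h\{\omega_he^{tG}\}$, $\mathbb E_h\{\omega_h\}$ and $\mathbb E_he^{t\langle w,Z\rangle}$ by a factor $1+o(1)$. On $\mathcal G_\delta$, Taylor's formula gives $|G-\langle w,Z\rangle-T_h/2|\le\delta h^2$ for small $h$. Since $\delta$ is arbitrary,
$$\Lambda_h^\omega(t)=\log\mathbb E_he^{t\langle w,Z\rangle}+tT_h/2+o(1+|t|h^2).$$
Besides, $\Gamma(A_\theta-A_\theta^2)=\theta(\Gamma A_\theta)^2$, so that (6) implies
$$\frac{T_h}2-\operatorname{tr}(H\Gamma A_\theta)=-\frac12\Delta_hf(x)\operatorname{tr}\Gamma(A_\theta-A_\theta^2)=-d_ph^2\Delta_hf(x)+o(h^2).$$
Denoting by $P_h(t)$ the sum of the two main terms in (4), Lemma 3 yields
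$$\Lambda_h^\omega(t)=P_h(t)+o(1+|t|h^r+t^2/\theta). \tag{10}$$

Convexity removes the constant from the remainder. Let $\bar t=|t|+h^{-r}=o(\theta h)$ and fix $\delta>0$. At the points $t$ and $t\pm\delta\bar t$, the remainder in (10) is $o(\bar t(h^r+\bar t/\theta))$. The derivative at $t$ of the convex function $\Lambda_h^\omega$ lies between the two corresponding difference quotients. Therefore
$$|(\Lambda_h^\omega)'(t)-P_h'(t)|\le\frac{\delta\bar t\,\|w\|^2}{2\theta}+o\left(h^r+\frac{\bar t}\theta\right).$$
Since $\bar t/\theta=|t|/\theta+O(h^r)$ and $\delta$ is arbitrary, (3) follows.

As (3) holds along every sequence $t=o(\theta h)$, it is uniform between $0$ and such a sequence. Integrating it proves (4). ∎

### 4.3. The smoothed distribution

In the sequel, $f=-1/\gamma(.)$, the point $x$ lies outside the exceptional set attached to $f$, and $\gamma$ stands for $\gamma(x)$. We have
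$$\nabla f(x)=\nabla\gamma(x)/\gamma^2,\qquad\Delta_hf(x)=\Delta_h\gamma(x)/\gamma^2+o(1). \tag{11}$$
The second relation holds because $\nabla^2f(x)-\nabla^2\gamma(x)/\gamma^2$ has rank at most one and $\max_i\pi_i=O(1/m)$.

By (A1), $\log\bar F(e^t|z)=tf(z)+k_t(z)$, where $k_t(z)=\log c(z)+\int_1^{e^t}\varepsilon(u|z)\,du/u$. By (A2), uniformly in $t\ge0$ and $\|z-x\|\le h$,
$$|k_t(z)-k_t(x)|\le\kappa h+\int_1^\infty\min(\kappa h,2\kappa u^{-\eta})\frac{du}u=O(h\log(1/h)).$$
The function $\bar F_h(y)=\mathbb E\{K_h(X)\bar F(y|X)\}/\mathbb E\{K_h(X)\}$ thus satisfies
$$\log\bar F_h(e^t)=\log\bar F(e^t|x)+\Lambda_h(t)+O(h\log(1/h)). \tag{12}$$
Its hazard rate $\chi_h(t)=-\partial_t\log\bar F_h(e^t)$ is the average of $1/\gamma(X)-\varepsilon(e^t|X)$ with weights $K_h(X)\bar F(e^t|X)$. Consequently,
$$\chi_h(t)=1/\gamma+O(h+e^{-\eta t})\quad\text{uniformly in }t\ge0. \tag{13}$$
For small $h$ and $\alpha$, define $t_h(\alpha)$ by $\bar F_h(e^{t_h(\alpha)})=\alpha$, and let $t_0(\alpha)=\log q(\alpha|x)$. By (13) and (A1), both are equivalent to $\gamma\log(1/\alpha)$ as $h,\alpha\to0$.

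**Lemma 5.** *(i) If $h\to0$ and $\alpha\to0$, then*
$$t_h(\alpha)-t_0(\alpha)=(\gamma+o(1))\Lambda_h(t_0(\alpha))+O(h\log(1/h)).$$
*(ii) Under (R), for every fixed $\tau>0$,*
$$t_h(\tau\alpha_n)-t_h(\alpha_n)=(\gamma-U_h+\ell_nV_h)\log(1/\tau)+o(\rho_n).$$

**Proof.** (i) Evaluate (12) at $t_0(\alpha)$ and apply the mean value theorem with (13).

(ii) By the mean value theorem, the left-hand side equals $\log(1/\tau)/\chi_h(t)$ for some $t\sim\gamma\ell_n$. For this value of $t$, the weights $\omega_h=K_h\,e^{k_t-k_t(x)}/K(1)$ are admissible, and
$$\chi_h(t)=1/\gamma-(\Lambda_h^\omega)'(t)+O(e^{-\eta t}).$$
Under (R), $e^{-\eta t}=o(h^2)$. Section 4.2 and (11) give $\gamma^2(\Lambda_h^\omega)'(t)=-U_h+\ell_nV_h+o(\rho_n)$. Since $\rho_n\to0$, inverting $\chi_h(t)$ concludes the proof. ∎

The last lemma controls the sampling error.

**Lemma 6.** *(i) If $h\to0$, $\alpha_n\to0$ and $\sigma_n\to0$, then $\log\hat q_n(\alpha_n|x)=t_h(\alpha_n)+o_P(1)$.*

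*(ii) Under (R), there exists $W_n\xrightarrow{d}\mathcal N(0,\Sigma)$ such that*
$$\log\hat q_n(\tau_j\alpha_n|x)=t_h(\tau_j\alpha_n)+\gamma\sigma_nW_{n,j}+o_P(h^2),\qquad j=1,\dots,J.$$

**Proof.** The window is nonempty with probability tending to one. Let $\hat q_n^0$ be the estimator obtained by replacing $Q((Y_i-y)/\lambda)$ with $\mathbb I\{Y_i>y\}$. From
$$\mathbb I\{Y_i>y+\lambda\}\le Q((Y_i-y)/\lambda)\le\mathbb I\{Y_i>y-\lambda\}$$
we get $|\hat q_n-\hat q_n^0|\le\lambda$. Moreover, $\hat q_n^0(\alpha|x)\le y$ if and only if
$$S_n(y,\alpha):=\sum_{i=1}^nK_h(X_i)(\mathbb I\{Y_i>y\}-\alpha)\le0 .$$

(i) Let $y=\exp(t_h(\alpha_n)\pm\delta)$. By (13), the mean of $S_n(y,\alpha_n)$ has sign $\mp$ and exact order $\sigma_n^{-2}$, while its variance is $O(\sigma_n^{-2})$. Chebyshev's inequality proves the claim for $\hat q^0_n$. It extends to $\hat q_n$ since $\lambda$ is bounded and $t_h(\alpha_n)\to\infty$.

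(ii) Fix $u\in\mathbb R^J$ and let $y_j=\exp(t_h(\tau_j\alpha_n)+\gamma\sigma_nu_j)$. By (13),
$$\bar F_h(y_j)=\tau_j\alpha_n(1-\sigma_nu_j+o(\sigma_n)).$$
Over the ball, $\bar F(y_j|.)$ varies by a factor $e^{O(h\ell_n)}=e^{o(m)}$. Lemma 4 and the left-continuity of $K$ then yield
$$\mathbb E\{K_h(X)\}\sim K(1)\varphi_x(h),\qquad\mathbb E\{K_h^2(X)\bar F(y_j|X)\}\sim K^2(1)\varphi_x(h)\tau_j\alpha_n .$$
The vector $\{\sigma_nS_n(y_j,\tau_j\alpha_n)/K(1)\}_j$ is a sum of independent terms bounded by $O(\sigma_n)$. Its mean converges to $(-\tau_ju_j)_j$ and its covariance matrix to $(\min(\tau_j,\tau_{j'}))_{j,j'}$. By Lindeberg's theorem,
$$W_{n,j}:=\frac{\log\hat q_n^0(\tau_j\alpha_n|x)-t_h(\tau_j\alpha_n)}{\gamma\sigma_n}$$
defines a vector converging to $\mathcal N(0,\Sigma)$. Replacing $\hat q_n^0$ by $\hat q_n$ changes the logarithm by $O_P(\alpha_n^{\gamma/2})$, which is $o_P(h^2)$ under (R). ∎

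### 4.4. Proofs of the remaining results

**Proof of Theorem 2.** Since $t_0(\tau_j\alpha_n)\sim\gamma\ell_n$, relations (4) and (11) give
$$\gamma\Lambda_h(t_0(\tau_j\alpha_n))=-\ell_nU_h+\ell_n^2V_h/2+o(\ell_n\rho_n).$$
Combine this with Lemma 5(i) and Lemma 6(ii). ∎

**Proof of Corollary 1.** (i) As $1/\theta=O(h^{2r})$, we have $\ell_n\rho_n=O(h^r\ell_n+(h^r\ell_n)^2)=o(\sigma_n)$. All the bias terms in Theorem 2 are thus negligible.

(ii) By Lemma 5(i) and Lemma 6(i), consistency is equivalent to $\Lambda_h(t_0(\alpha_n))\to0$. If $h^r\ell_n\to0$, this follows from (4).

Otherwise, $t_0(\alpha_n)\ge\delta h^{-r}$ along a subsequence, for some $\delta>0$. By (4) and (11), $\liminf\Lambda_h(\delta h^{-r})>0$. Indeed, if $p\le2$, the Laplacian term has a positive limit and the gradient term is nonnegative. If $p>2$, the gradient term has a positive limit and the Laplacian term tends to zero. Since $\Lambda_h$ is convex and vanishes at $0$, $\Lambda_h(t_0(\alpha_n))$ is bounded away from zero along the subsequence. ∎

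**Proof of Theorem 3.** Put $\gamma_n=\gamma-U_h+\ell_nV_h$, so that $\gamma_n\to\gamma$. By Lemma 5(ii) and Lemma 6(ii), the argument of $\phi$ equals
$$t_h(\alpha_n)\mathbf 1+\gamma_nv+\gamma\sigma_nW_n+o_P(\rho_n).$$
The first term disappears by shift invariance. A first-order expansion at $\gamma_nv$, where $\phi(\gamma_nv)=\gamma_n\phi(v)$, gives the result. ∎

**Proof of Theorem 4.** Under (5), relation (2) gives
$$\frac1\theta\sim\frac{(p-1)h^2}{2b_0\log n},\qquad h^2\asymp(\log n)^{1-p}.$$
Thus (R) holds, $\rho_n\asymp h^r$, $h\log(1/h)=o(h^r\log n)$, and $\sigma_n$ decreases like a power of $n$. Let $\ell_n'=\log(1/\beta_n)$. By (A1) and (A2),
$$\log q(\beta_n|x)-\log q(\alpha_n|x)=\gamma(\ell_n'-\ell_n)+O(q(\alpha_n|x)^{-\eta}),$$
and this remainder also decreases like a power of $n$. Theorems 2 and 3 then yield
$$\log\frac{\hat q_n^{\rm W}(\beta_n|x)}{q(\beta_n|x)}=-\ell_nU_h+\frac{\ell_n^2}2V_h+(\ell_n'-\ell_n)(-U_h+\ell_nV_h)+o_P(h^r\log n).$$
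The main term is $-\ell_n'U_h+\ell_n(\ell_n'-\ell_n/2)V_h$. Substituting $\ell_n=b_1\log n$, $\ell_n'=b_2\log n$ and the equivalent of $1/\theta$ concludes the proof. ∎

**Proof of Corollary 2.** When $p=2$, we have $r=2$ and $a=\pi\sqrt L/2$, so that (2) gives $h^2\log n\to9\pi^2L/(32b_0)$. The first claim follows from Theorem 4.

The window-width $\sqrt k\,h$ satisfies (5) with $b_0/k$ in place of $b_0$. Therefore
$$\log\big(\hat q^{\rm W}_{n,k}(\beta_n|x)/q(\beta_n|x)\big)\xrightarrow{P}kM_1+k^2M_2,$$
where $M_1$ and $M_2$ do not depend on $k$. The weights $3,-3,1$, attached to $k=1,2,3$, sum to one and cancel both $k$ and $k^2$. ∎

## References

A. Berlinet, A. Elamine and A. Mas. Local linear regression for functional data. *Annals of the Institute of Statistical Mathematics*, 63:1047–1075, 2011.

M. Birke and T. Greger. Bias reduction for nonparametric estimators applied to functional data analysis. arXiv:2511.16389, 2025.

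J. Chowdhury and P. Chaudhuri. Convergence rates for kernel regression in infinite-dimensional spaces. *Annals of the Institute of Statistical Mathematics*, 72:471–509, 2020.

A. Daouia, L. Gardes and S. Girard. On kernel smoothing for extremal quantile regression. *Bernoulli*, 19:2557–2589, 2013.

S. Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. *Journal of Theoretical Probability*, 16:427–449, 2003.

S. Dereich and M.A. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *The Annals of Probability*, 33:1397–1421, 2005.

F. Ferraty, A. Mas and P. Vieu. Nonparametric regression on functional data: inference and practical aspects. *Australian & New Zealand Journal of Statistics*, 49:267–286, 2007.

F. Ferraty and S. Nagy. Scalar-on-function local linear regression and beyond. *Biometrika*, 109:439–455, 2022.

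L. Gardes and S. Girard. Functional kernel estimators of conditional extreme quantiles. *Second International Workshop on Functional and Operatorial Statistics*, Santander, 2011. arXiv:1212.1076.

L. Gardes and S. Girard. Functional kernel estimators of large conditional quantiles. *Electronic Journal of Statistics*, 6:1715–1744, 2012.

L. Gardes, S. Girard and A. Lekina. Functional nonparametric estimation of conditional extreme quantiles. *Journal of Multivariate Analysis*, 101:419–433, 2010.

B.M. Hill. A simple general approach to inference about the tail of a distribution. *The Annals of Statistics*, 3:1163–1174, 1975.

P. Lévy. *Problèmes concrets d'analyse fonctionnelle*. Gauthier-Villars, 1951.

A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6:1745–1778, 2012.

E. Mayer-Wolf and O. Zeitouni. The probability of small Gaussian ellipsoids and associated conditional moments. *The Annals of Probability*, 21:14–24, 1993.

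A. Nazarov and Y. Petrova. $L_2$-small ball asymptotics for Gaussian random functions: a survey. *Probability Surveys*, 20:608–663, 2023.

D. Nualart. *The Malliavin Calculus and Related Topics*, second edition. Springer, 2006.

L.V. Rozovskii. On Gaussian measure of balls in a Hilbert space. *Theory of Probability and its Applications*, 53:357–364, 2009.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

W.R. Schucany and J.P. Sommers. Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72:420–423, 1977.

I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73:812–815, 1978.
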